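# A Direct Proof of the Extremal Bounds for Hierarchical Clustering of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Mémoli, Ribeiro and Segarra proved that every hierarchical clustering method for asymmetric networks that obeys their axioms of value and transformation lies between nonreciprocal and reciprocal clustering. This note proves their theorem, at full strength, directly from the two axioms. The upper bound comes from restricting the network to two nodes, as in their work. The lower bound comes from collapsing the network onto two nodes. This one step replaces the two lemmas, two auxiliary theorems and quotient construction of the original proof, and the auxiliary theorems become corollaries.

## 1 Introduction

How far a few axioms determine a hierarchical clustering method depends on whether the data is symmetric. For finite metric spaces, Carlsson and Mémoli (2010) gave three axioms that are satisfied only by single linkage. For directed dissimilarities, Carlsson, Mémoli, Ribeiro and Segarra (2016), hereafter CMRS, work with two. The Axiom of Value fixes the output on networks with two nodes. The Axiom of Transformation says that shrinking dissimilarities never delays a merger. Many methods satisfy both, and the main result of CMRS, their Theorem 4, places all of them between nonreciprocal and reciprocal clustering.

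Their proof of the upper bound is short. Their proof of the lower bound has five stages:

1. A cut lemma is proved by iterating over a sequence of partitions (their Lemma 1).
2. The Axiom of Value is extended to a family of canonical $n$-node networks (Theorem 2).
3. The nodes of an arbitrary network are ordered so that it maps to a canonical network (Lemma 2).
4. It is deduced that no cluster forms below the minimum cost of a loop (Theorem 3).
5. This is applied to the quotient by the nonreciprocal clusters, after an estimate of the loop costs of that quotient (Claim 1).

Carlsson, Mémoli and Segarra (2021) quote the theorem from CMRS, and the ordering argument of stage 3 reappears in the graph-theoretic treatment of Mémoli and Pinto (2020, Section 7). We know of no earlier proof that bypasses this route.

The proof given here (Section 5) needs none of the five statements. Suppose a method merges $x$ and $x'$ at resolution $\delta$, although $x'$ cannot be reached from $x$ along links of dissimilarity at most $\delta$. Collapse the reachable nodes to one point and the remaining nodes to another. The Axiom of Transformation merges these two points by resolution $\delta$, and the Axiom of Value forbids it.

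Collapsing onto two points is an established device. Culbertson, Guralnik, Hansen and Stiller (2016, Theorem 8) use it for metric spaces, in the symmetric counterpart of the argument above. For directed data, it is used to characterize directed single linkage (Carlsson et al. 2014, Theorem 2) and transitive closure (Mémoli and Pinto 2020, Section 3), where the outputs are asymmetric. CMRS themselves use it in stage 2, on the canonical networks. Reachable sets are likewise the standard source of cuts in the bottleneck duality between paths and cuts; see Edmonds and Fulkerson (1970). Our contribution is the observation that a single collapse of the given network, along a reachable set, already yields the whole lower bound.

Sections 2–4 contain the definitions. Section 5 proves the theorem and derives its consequences for symmetric networks and for influence. Section 6 applies the same argument to the other axioms of value considered by CMRS. The Appendix (Section 8) proves the supplementary statements, none of which is used for the main theorem.

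## 2 Preliminaries

A *network* is a pair $(X,A)$, where $X$ is a finite nonempty set and the *dissimilarity* $A:X\times X\to[0,\infty)$ vanishes exactly on the diagonal. Neither symmetry nor the triangle inequality is assumed. For $\alpha,\beta>0$, the *two-node network* $\vec\Delta_2(\alpha,\beta)$ has nodes $p$ and $q$, with dissimilarity $\alpha$ from $p$ to $q$ and $\beta$ from $q$ to $p$.

A *chain* from $x$ to $x'$ is a sequence of nodes $[x=x_0,\dots,x_l=x']$. Its *cost* is $\max_{0\le i<l}A(x_i,x_{i+1})$, taken to be $0$ when $l=0$. Costs take finitely many values, so we may define the *minimum chain cost*

$$A^*(x,x'):=\min_{[x=x_0,\dots,x_l=x']}\ \max_{0\le i<l}A(x_i,x_{i+1}).\tag{1}$$

An *ultrametric* on $X$ is a symmetric dissimilarity $u$ that satisfies the strong triangle inequality $u(x,x'')\le\max\big(u(x,x'),u(x',x'')\big)$ for all $x,x',x''\in X$.

A *hierarchical clustering method* $\mathcal H$ assigns to each network $(X,A)$ an ultrametric $u$ on $X$, written $(X,u)=\mathcal H(X,A)$. The value $u(x,x')$ is read as the resolution at which $x$ and $x'$ first share a cluster of the output dendrogram.

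## 3 Axioms of value and transformation

A map $\phi:X\to Y$ between networks $(X,A_X)$ and $(Y,A_Y)$ is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'\in X$. It need not be injective or surjective. Following CMRS, a method $\mathcal H$ is *admissible* if it has the two properties below.

*(A1) Axiom of Value.* For all $\alpha,\beta>0$, the output of $\mathcal H$ on $\vec\Delta_2(\alpha,\beta)$ takes the value $\max(\alpha,\beta)$ at $(p,q)$.

*(A2) Axiom of Transformation.* If $\phi:(X,A_X)\to(Y,A_Y)$ is dissimilarity reducing and $u_X,u_Y$ are the outputs of $\mathcal H$ on these networks, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'\in X$.

## 4 Reciprocal and nonreciprocal clustering

Write $\bar A(x,x'):=\max\big(A(x,x'),A(x',x)\big)$. *Reciprocal* clustering symmetrizes first and then minimizes over chains. *Nonreciprocal* clustering performs these operations in the opposite order:

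$$u^{\mathrm R}(x,x'):=(\bar A)^*(x,x'),\qquad u^{\mathrm{NR}}(x,x'):=\max\big(A^*(x,x'),A^*(x',x)\big).\tag{2}$$

**Proposition 1** (CMRS, Propositions 1 and 2). *Reciprocal and nonreciprocal clustering are admissible methods.*

This proposition serves only to show that the bounds of the next section are attained.

## 5 Extremal ultrametrics

The axioms give information about a network in two ways. A dissimilarity-reducing map to a two-node network bounds the output from below, and one from a two-node network bounds it from above. These two comparisons suffice.

**Theorem 1** (CMRS, Theorem 4). *Let $\mathcal H$ be admissible, let $(X,A)$ be any network, and let $(X,u)=\mathcal H(X,A)$. Then, for all $x,x'\in X$,*

$$u^{\mathrm{NR}}(x,x')\le u(x,x')\le u^{\mathrm R}(x,x').\tag{3}$$

*Proof of the lower bound.* Put $\delta:=u(x,x')$, and let $B$ be the set of nodes reachable from $x$ by a chain of cost at most $\delta$. Then $x\in B$. Suppose that $x'\notin B$, and define

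$$\alpha:=\min_{y\in B,\ z\notin B}A(y,z),\qquad \beta:=\min_{y\in B,\ z\notin B}A(z,y).\tag{4}$$

Both numbers are positive, since $X$ is finite. Moreover $\alpha>\delta$, because a link of dissimilarity at most $\delta$ that starts in $B$ must end in $B$.

Map $B$ to $p$ and $X\setminus B$ to $q$ in $\vec\Delta_2(\alpha,\beta)$. This map is dissimilarity reducing: pairs on the same side receive dissimilarity $0$, and pairs on opposite sides are covered by (4). Hence (A2) and (A1) give

$$\delta=u(x,x')\ge\max(\alpha,\beta)>\delta,$$

a contradiction. Thus $x'\in B$, that is, $A^*(x,x')\le u(x,x')$. Exchanging $x$ and $x'$ and using the symmetry of $u$ gives $u^{\mathrm{NR}}(x,x')\le u(x,x')$.

*Proof of the upper bound.* This is the argument of CMRS. For distinct $y,z\in X$, the map $p\mapsto y$, $q\mapsto z$ from $\vec\Delta_2\big(A(y,z),A(z,y)\big)$ to $(X,A)$ is dissimilarity reducing. So (A2) and (A1) give $u(y,z)\le\bar A(y,z)$, which also holds when $y=z$. By the strong triangle inequality, every chain $[x=x_0,\dots,x_l=x']$ satisfies

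$$u(x,x')\le\max_i u(x_i,x_{i+1})\le\max_i\bar A(x_i,x_{i+1}).\tag{5}$$

Minimizing over chains gives $u(x,x')\le u^{\mathrm R}(x,x')$. ∎

The saving comes from treating one pair of nodes at a time. The original proof separates all nonreciprocal clusters at once, so it must control $\mathcal H$ on a quotient with arbitrarily many nodes. That is the purpose of stages 1–4. To separate only $x$ from $x'$, a quotient with two nodes is enough, and there (A1) gives the output.

### 5.1 Symmetric networks

When $A$ is symmetric, reversing a chain preserves its cost. Both bounds in (3) then equal $A^*$, the *single linkage* ultrametric. The resulting uniqueness statement holds even for methods that are not defined on asymmetric networks.

**Corollary 1.** *Let $\mathcal C$ be either the class of symmetric networks or the class of finite metric spaces. A method defined on $\mathcal C$ that satisfies (A1) and (A2) for networks in $\mathcal C$ is single linkage.*

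*Proof.* The proof of Theorem 1 evaluates the method only on $(X,A)$ and on certain two-node networks. If $A$ is symmetric, these two-node networks are symmetric, hence metric, so they belong to $\mathcal C$. Thus (3) holds, and $u=A^*$. ∎

This recovers Corollary 1 of CMRS, including their observation that the third axiom in Theorem 18 of Carlsson and Mémoli (2010) is redundant.

### 5.2 Influence modalities

The two auxiliary theorems of the original proof now follow from (3). A *loop* is a chain that ends where it starts and visits at least two distinct nodes.

**Corollary 2** (CMRS, Theorems 2 and 3). *Let $\mathcal H$ be admissible and let $(X,u)=\mathcal H(X,A)$.*

*(i) Property of Influence. If $x\ne x'$, then $u(x,x')$ is at least the minimum cost of a loop in $(X,A)$.*

*(ii) Extended Axiom of Value. Suppose that $X$ has a linear order such that $A(y,z)=\alpha$ for $y>z$ and $A(y,z)=\beta$ for $y<z$. Then $u(x,x')=\max(\alpha,\beta)$ for all $x\ne x'$.*

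## 6 Alternative axioms of value

CMRS also study two replacements for (A1). Each concerns the value at $(p,q)$ of the output on $\vec\Delta_2(\alpha,\beta)$, for all $\alpha,\beta>0$.

*(A1″) Alternative Axiom of Value.* This value equals $\min(\alpha,\beta)$.

*(A1‴) Agnostic Axiom of Value.* This value lies in the interval $[\min(\alpha,\beta),\max(\alpha,\beta)]$.

Write $\hat A(x,x'):=\min\big(A(x,x'),A(x',x)\big)$. *Unilateral* clustering is the method with output $u^{\mathrm U}:=(\hat A)^*$. The two comparisons of Section 5 handle these axioms as well.

**Theorem 2** (CMRS, Theorems 6 and 7). *Let $\mathcal H$ satisfy (A2), and let $(X,u)=\mathcal H(X,A)$. If $\mathcal H$ satisfies (A1‴), then $u^{\mathrm U}\le u\le u^{\mathrm R}$. If it satisfies (A1″), then $u=u^{\mathrm U}$.*

## 7 Conclusions

Both extremal bounds follow from comparing a network with two-node networks. Its two-node subnetworks give the reciprocal bound, and its two-node quotients give the nonreciprocal bound. The Property of Influence and the Extended Axiom of Value, previously steps toward these bounds, are consequences of them. The same comparisons give the uniqueness of single linkage and of unilateral clustering under their respective axioms.

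## 8 Appendix: Proofs

*Proof of Proposition 1.* For any dissimilarity $A$, the function $A^*$ vanishes exactly on the diagonal. It satisfies the strong triangle inequality, by concatenation of chains, and it is symmetric if $A$ is. Hence $u^{\mathrm R}$ is an ultrametric. So is $u^{\mathrm{NR}}$, because exchanging the arguments and taking pointwise maxima both preserve the strong triangle inequality.

On two nodes $A^*=A$, which gives (A1) for both methods. A dissimilarity-reducing map remains so when $A\mapsto\bar A$ is applied to its source and target. The same is true of $A\mapsto A^*$, since the image of a chain is a chain of no greater cost. Both methods are compositions of these two operations, which gives (A2). ∎

*Proof of Corollary 2.* (i) Concatenate a cheapest chain from $x$ to $x'$ with a cheapest chain from $x'$ to $x$. The result is a loop of cost $u^{\mathrm{NR}}(x,x')$, which is at most $u(x,x')$ by Theorem 1.

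(ii) Every loop has both an ascending and a descending link, so its cost is $\max(\alpha,\beta)$. By (i) and Theorem 1,

$$\max(\alpha,\beta)\le u(x,x')\le u^{\mathrm R}(x,x')\le\bar A(x,x')=\max(\alpha,\beta).\qquad∎$$

*Proof of Theorem 2.* Assume (A1‴). Fix $x,x'\in X$, put $\delta:=u(x,x')$, and let $B:=\{y\in X: u^{\mathrm U}(x,y)\le\delta\}$. Then $x\in B$. Suppose that $x'\notin B$. For $y\in B$ and $z\notin B$ we have $\hat A(y,z)>\delta$, since otherwise a chain from $x$ to $y$ of $\hat A$-cost at most $\delta$ would extend to $z$. So both numbers $\alpha,\beta$ in (4) exceed $\delta$. Collapsing $B$ to $p$ and its complement to $q$ gives $\delta\ge\min(\alpha,\beta)>\delta$, a contradiction. Hence $u^{\mathrm U}\le u$.

The maps $p\mapsto y$, $q\mapsto z$ in the proof of Theorem 1 again give $u\le\bar A$, so (5) yields $u\le u^{\mathrm R}$.

Now assume (A1″). It implies (A1‴), so $u^{\mathrm U}\le u$. The same maps now give $u\le\hat A$, and (5) with $\hat A$ in place of $\bar A$ yields $u\le u^{\mathrm U}$. ∎

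## References

Carlsson G, Mémoli F (2010) Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research* 11:1425–1470.

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2014) Hierarchical quasi-clustering methods for asymmetric networks. *International Conference on Machine Learning*. arXiv:1404.4655.

Carlsson G, Mémoli F, Ribeiro A, Segarra S (2016) Hierarchical clustering of asymmetric networks. arXiv:1607.06294.

Carlsson G, Mémoli F, Segarra S (2021) Robust hierarchical clustering for directed networks: an axiomatic approach. arXiv:2108.07247.

Culbertson J, Guralnik DP, Hansen J, Stiller PF (2016) Consistency constraints for overlapping data clustering. arXiv:1608.04331.

Edmonds J, Fulkerson DR (1970) Bottleneck extrema. *Journal of Combinatorial Theory* 8:299–306.

Mémoli F, Pinto GVF (2020) Motivic clustering schemes for directed graphs. arXiv:2001.00278.
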